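# When does the standard particle swarm converge to a single point? Smooth strongly convex objectives, slice-Morse objectives and tied minima

Claude

*Autonomous unpublished manuscript*

## Abstract

This letter studies the standard particle swarm optimization (PSO) algorithm with $0\le\omega<1$ and $c_1,c_2>0$, all best positions being updated by the objective. For a strongly convex objective with Lipschitz gradient, the swarm converges in mean square to a single random point from every state if and only if the parameters lie in the second-order stability region. Convergence is then also almost sure, and the mean-square spread is summable in time. For coercive objectives that are Morse on every coordinate slice, with $c_1+c_2>2(1-\omega)$ and at least two particles, the exact condition is second-order stability together with uniqueness of the minimizer on each slice. Under bounded random initialization with a density, uniqueness on the proper slices already gives convergence, so the swarm chooses between tied global minima. In one dimension this covers every coercive Morse function. The limit need not be a minimizer.

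## 1. Introduction

Particle swarm optimization, due to Kennedy and Eberhart [1], moves each particle under random attraction to its own best position and to the best position of the swarm. Jiang, Luo and Yang [2] showed that, when these two attractors are frozen and $0\le\omega<1$, the variance of a particle is stable exactly when

$$\Theta:=c(1-\omega^2)-\tfrac14(1-\omega)c^2-\tfrac1{12}(1+\omega)(c_1^2+c_2^2)>0,\qquad c:=c_1+c_2. \tag{1}$$

They write $f(1)$ for $\Theta$; see also Poli [3]. Their main theorem asserts that the whole swarm converges in mean square if

$$0<\Theta<c_2^2(1+\omega)/6. \tag{2}$$

The argument keeps the global best fixed and assumes that a particle hits it exactly with positive probability. Lehre and Witt [4] pointed out that this step fails, and that the assertion is false without a hypothesis on the objective. They proved a substitute for a one-dimensional PSO with added noise.

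Later stability analyses fix the global best [5] or make assumptions about the distributions of the attractors [6,7]. Schmitt and Wanka [8] show that PSO finds local optima in one dimension for suitable parameters, and modify the algorithm in higher dimensions. Raß, Schmitt and Wanka [9] discuss convergence on convex test functions with the support of experiments. Mean-field results [10,11] concern regularized algorithms, and [12] derives a continuous-time limit with exact memory. To the author's knowledge, convergence of the unmodified swarm to a point has not been proved throughout region (1), even for the sphere function.

Here the swarm is said to *converge*, almost surely or in mean square, if all positions, all personal bests and the global best tend in that sense to one random point $X_\infty$. This is stronger than shrinking of the diameter, since a shrinking swarm could drift forever.

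The main results are Theorems 6 and 7. Theorem 6 replaces (2) by necessary and sufficient conditions, for smooth strongly convex objectives and for a multimodal class, and bounds the accumulated spread. Theorem 7 shows that in the multimodal class a randomly initialized swarm breaks ties between global minima, provided no proper slice has tied minimizers. The multimodal results assume

$$c>2(1-\omega), \tag{3}$$

which follows from (2), as shown in Section 4.

Several tools have precedents. Lyapunov methods were applied to stochastic PSO in [13]. The quantity $S$ of Section 3.3 is related to the coordinatewise potentials of [8,9]. Obtaining a state-dependent drift inequality from scaling limits is a method from Markov chain and queueing theory [14,15]. A closed relaxation of the best-position rule is also used to take weak limits in [12].

## 2. Particle swarm optimization algorithm

### 2.1. Standard algorithm

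A swarm of $M$ particles minimizes $F:\mathbb R^D\to\mathbb R$. Throughout, $0\le\omega<1$ and $c_1,c_2>0$. Particle $i$ moves by

$$\begin{aligned}V_i^d(t+1)&=\omega V_i^d(t)+c_1r_{1,i}^d(t)\big(P_i^d(t)-X_i^d(t)\big)+c_2r_{2,i}^d(t)\big(G^d(t)-X_i^d(t)\big),\\ X_i^d(t+1)&=X_i^d(t)+V_i^d(t+1),\end{aligned}\tag{4}$$

where the numbers $r$ are independent and uniform on $[0,1]$. The personal best $P_i$ is replaced by $X_i(t+1)$ if that point is strictly better. The global best $G$ is then replaced by the best personal best, with lowest index, if that point is strictly better. There is no clamping.

A *state* is a tuple $z=((X_i,V_i,P_i)_{i\le M},G)$ in which $F(P_i)\le F(X_i)$ and $G$ is a best point among the $P_i$. The states $Z(t)$ form a Markov chain, and $\mathcal F_t$ denotes the history up to time $t$. Put

$$\Phi=\sum_iF(P_i),\qquad \sigma_d=\max_i\max\{|X_i^d-G^d|,\ |V_i^d|,\ |P_i^d-G^d|\}.$$

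Each term of $\Phi(t)$ is nonincreasing. The vector $\sigma$ is called the *spread*, and $|\cdot|$ is the Euclidean norm. The letter $C$ denotes constants that may change between occurrences.

Two facts follow directly from (4). First, with $K=4+4c$,

$$\sigma_d(t+1)\le K\sigma_d(t),\qquad |G^d(t+1)-G^d(t)|\le K\sigma_d(t). \tag{5}$$

Second, given $\mathcal F_t$, the variables $X_i^d(t+1)$ are independent. Each has a density unless $X_i^d(t)=P_i^d(t)=G^d(t)$, and this density is at most

$$\frac{2}{\min(c_1,c_2)\,|P_i^d(t)-G^d(t)|}. \tag{6}$$

### 2.2. One-particle algorithm

Fix attractors $p,g\in\mathbb R^D$ and regard the numbers $r$ as controls. If (3) holds, let

$$R(p,g)=\{x:\ x_d=g_d\text{ whenever }p_d=g_d\}.$$

Otherwise let $R(p,g)$ be the axis-parallel box with opposite corners $p$ and $g$.

**Steering property.** *Let $y\in R(p,g)$ and $\delta>0$. Every position–velocity pair $(x,v)$ has a neighborhood from which one control sequence brings the particle within $\delta$ of $(y,0)$ at all times beyond some $N_0$. For any one such time, this remains true under small changes of the controls and of the attractors at each step.*

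**Proof.** Zero controls preserve $Y=x+\omega v/(1-\omega)$ and make $(x,v)$ tend to $(Y,0)$, locally uniformly. By continuity, it suffices to show in one dimension that $y$ is *attainable*, meaning that finitely many steps can bring $Y$ arbitrarily close to $y$.

Take constant controls with $\varphi=c_1r_1+c_2r_2\in(0,1]$. Both roots of $\lambda^2-(1+\omega-\varphi)\lambda+\omega$ lie in the open unit disc, so the particle converges to $(c_1r_1p+c_2r_2g)/\varphi$. Hence every point between $p$ and $g$ is attainable.

Now assume (3) and $p\ne g$, and put $\mu=(c_1p+c_2g)/c$. From rest at $y$, one step with $r_1=r_2=r$ gives

$$Y-\mu=\Big(1-\frac{rc}{1-\omega}\Big)(y-\mu).$$

The factor covers an interval $[-\kappa,1]$ with $\kappa>1$. Iterating from an attainable $y\ne\mu$ shows that every real number is attainable. □

Call $(p,g)$ *locked* for a function $q$ if both $p$ and $g$ minimize $q$ over $R(p,g)$.

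### 2.3. Objective functions

Let $\mathcal C_L$ be the class of $C^1$ functions for which $F(x)-|x|^2/2$ is convex and $\nabla F$ is $L$-Lipschitz. Multiplying $F$ by a positive constant does not change the algorithm. These classes therefore cover every strongly convex function with Lipschitz gradient, $L$ being its condition number.

A *slice* is obtained by letting a nonempty set $J$ of coordinates vary and fixing the others. It is *proper* if it is not all of $\mathbb R^D$. Call $F$ *slice-Morse* if it is $C^2$, tends to $+\infty$ at infinity, and $\nabla^2_{JJ}F(x)$ is invertible whenever $\nabla_JF(x)=0$. A minimizer on a slice always means a global minimizer on that slice.

Every sum $\sum_dF_d(x_d)$ of coercive Morse functions of one variable is slice-Morse. If each $F_d$ has one global minimizer, as for Rastrigin's function, then so does every slice. An example with a tie is

$$F(x)=(x_1^2-1)^2+\kappa\sum_{d<D}(x_{d+1}-x_d)^2. \tag{7}$$

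It is Morse and has two global minimizers, and for large $\kappa$ it is strongly convex on every proper slice.

## 3. Convergence analysis

Section 3.1 treats one particle with moving attractors. Section 3.2 describes swarms that make almost no progress. From this, Section 3.3 bounds the accumulated spread by the decrease of $\Phi$, and Section 3.4 excludes drift. The main theorems follow in Sections 3.5 and 3.6.

### 3.1. Convergence analysis of a particle's position

In this subsection one particle follows (4) from a bounded initial condition. Its attractors $P(t),G(t)$ are arbitrary uniformly bounded adapted processes.

**Theorem 1.** *If $\Theta>0$, there are a positive definite quadratic form $W$ in $(X-G,V)$ and constants $\lambda<1$ and $C$ such that*

$$E[W(t+1)\mid\mathcal F_t]\le\lambda W(t)+C\,E\big[|P(t)-G(t)|^2+|G(t+1)-G(t)|^2\mid\mathcal F_t\big]. \tag{8}$$

**Proof.** In one coordinate put $u=X-G$ and $v=u-V$. A step maps $(u,v)$ to $(\alpha u-\omega v,u)+e$, where

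$$\alpha=1+\omega-c_1r_1-c_2r_2,\qquad |e|\le c_1|P(t)-G(t)|+\sqrt2\,|G(t+1)-G(t)|.$$

The variable $\alpha$ has mean $\psi=1+\omega-c/2$ and variance $\beta=(c_1^2+c_2^2)/12$. In these terms

$$\Theta=(1-\omega)\big((1+\omega)^2-\psi^2\big)-(1+\omega)\beta.$$

Let $\vartheta=\Theta/(1+\omega)$ and $Q(u,v)=u^2-\frac{2\omega\psi}{1+\omega}uv+\omega^2v^2$. Expansion gives, for either sign of $\Theta$,

$$E\,Q(\alpha u-\omega v,u)=Q(u,v)-\vartheta u^2. \tag{9}$$

If $\Theta>0$ then $|\psi|<1+\omega$, so $Q+\vartheta v^2/2$ is positive definite. By (9), its expectation drops by $\vartheta(u^2+v^2)/2$ under the homogeneous step. Absorb $e$ by Young's inequality and sum over the coordinates. □

Iterating (8) gives

$$EW(t)\le\lambda^tEW(0)+C. \tag{10}$$

If moreover $P(t)-G(t)\to0$ and $G(t+1)-G(t)\to0$ almost surely, then (8) and bounded convergence give $EW(t)\to0$.

**Theorem 2.** *Let $\Theta>0$. Almost surely, if $(P(t),G(t))$ has a limit $(p,g)$, then every point of $R(p,g)$ is a cluster point of $X(t)$.*

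**Proof.** Fix a rational ball $O\subset\mathbb R^{2D}$, an integer $N$, and a nondegenerate rational box $B$ of controls for $N$ steps. Consider successive visits of $(X,V)$ to $O$ that are at least $N$ steps apart. Given the past, each is followed by random numbers in $B$ with the same positive probability. So almost surely, for all these countably many choices, infinitely many visits to $O$ imply infinitely many visits followed by $B$.

By (10) and Fatou's lemma, $(X(t),V(t))$ almost surely has a cluster point $(x,v)$. Fix a path with both properties on which the attractors converge. Given $y\in R(p,g)$ and $\delta>0$, the steering property supplies $O\ni(x,v)$, $N$ and $B$ such that every sufficiently late visit followed by $B$ ends within $\delta$ of $y$. □

### 3.2. Convergence analysis of the particles' cognition

The rule that updates the attractors is discontinuous. It nevertheless has a simple limit when progress vanishes.

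**Theorem 3.** *Let $\Theta>0$. Let objectives $F_n$ converge locally uniformly to a continuous function $q$ that depends only on the coordinates in a set $A$. Assume that on every line in a coordinate direction $d\in A$, the level sets of $q$ are countable. Run the swarm on $F_n$ from states $z_n\to z$, and assume that for each $t$ the expected decrease of $\Phi$ up to time $t$ tends to zero.*

*Then a subsequence of these chains converges in law to a process obeying (4). Restricted to the coordinates in $A$, this process almost surely has the following properties.*

*(i) From time $t$ to $t+1$, each attractor moves by at most $\omega^{t+1}\max_j|V_j(0)|$. No attractor ever moves unless $z$ has an* exceptional *particle, meaning one with*

$$X_i=P_i=G,\qquad \omega V_i\ne0,\qquad q(G+\omega V_i)=q(G).$$

*(ii) The limits $p_i=\lim P_i(t)$ and $g=\lim G(t)$ form locked pairs $(p_i,g)$ for $q$.*

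*If every locked pair has $p=g$, then also $E\sigma_d(t)^2\to0$ for $d\in A$.*

**Proof.** By (5), the states at each fixed time are bounded uniformly in $n$. So the states and random numbers converge jointly in law along a subsequence. Equation (4) passes to the limit, as does the independence of the new random numbers from the past. So do the closed conditions

- $P_i(t+1)\in\{P_i(t),X_i(t+1)\}$;
- $G(t+1)=G(t)$, or $G(t+1)=P_j(t+1)=X_j(t+1)$ for some $j$.

Since progress vanishes, the limit also satisfies

$$q(G(t))\le q(P_i(t))=q(P_i(0))\le q(X_i(t)). \tag{11}$$

From now on ignore the coordinates outside $A$. Call particle $i$ *quiet* at time $t$ if $X_i(t)=P_i(t)=G(t)$.

Suppose it is not quiet. Then some coordinate of $X_i(t+1)$ has a density given the past and the other coordinates. By the hypothesis on level sets, $q(X_i(t+1))\ne q(P_i(0))$ almost surely. By (11), $P_i(t+1)=P_i(t)\ne X_i(t+1)$. Thus the particle moves neither attractor, and it is not quiet at time $t+1$.

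An attractor can therefore be moved only by a particle that has been quiet since time $0$, and the displacement is then $\omega^{t+1}V_i(0)$. A particle that is quiet at time $0$ with $q(G+\omega V_i)\ne q(G)$ moves nothing and ceases to be quiet, again by (11). This proves (i).

In particular, the attractors are uniformly bounded and converge. Theorem 2 and (11) give $q\ge q(p_i)\ge q(g)$ on $R(p_i,g)$, which is (ii). The last assertion follows from the remark after (10). □

### 3.3. Convergence analysis of the spread

The central quantity is

$$S=|\sigma|^2+\sum_d\sigma_d\,|\partial_dF(G)|.$$

Its second term is of first order in the spread. This term is what will exclude drift.

**Theorem 4.** *Let $\Theta>0$. The inequality*

$$E_z\sum_{0\le t\le T}S(t)\le C\big(S(z)+E_z[\Phi(0)-\Phi(\infty)]\big) \tag{12}$$

*holds in each of the following cases, with constants independent of $z$.*

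*(a) $F\in\mathcal C_L$ and $T=\infty$. Here $C$ depends only on $\omega,c_1,c_2,M,D,L$.*

*(b) $F$ is slice-Morse, (3) holds, the attractors of $z$ lie in a fixed sublevel set $\mathcal K$, and $T=\inf\{t:|\sigma(t)|>\rho\}$ for a suitable $\rho>0$.*

*(c) As in (b), but every slice has a unique minimizer and $T=\infty$.*

**Proof.** In (b) and (c), let $L$ be a Lipschitz constant of $\nabla F$ on a ball containing $\mathcal K$. In all cases (5) gives

$$S(t+1)\le K_1S(t),\qquad K_1=K^2(1+L). \tag{13}$$

The claim is that there is an integer $n$ with the following property. For every admissible pair $(F,z)$, subject to $|\sigma|\le1/n$ in case (b), some $N\in\{1,\dots,n\}$ satisfies

$$E_zS(N)\le\tfrac12S(z)+n\,E_z[\Phi(0)-\Phi(N)]. \tag{14}$$

In (a), $F$ ranges over $\mathcal C_L$. In (b) and (c) it is fixed.

*The claim implies the theorem.* Take $\rho=1/n$ and let $N(z)$ be the least such $N$. Put $t_0=0$, and put $t_{k+1}=t_k+N(Z(t_k))$ as long as $t_k<T$. Apply (14) at these stopping times and sum. The terms in $\Phi$ telescope, so

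$$E_z\sum_kS(t_k)\le2S(z)+2nE_z[\Phi(0)-\Phi(\infty)].$$

Every $t\le T$ lies in some interval $[t_k,t_k+n)$, so (13) gives (12).

*Proof of the claim.* Suppose it fails for every $n$, with counterexamples $(F_n,z_n)$. Write $S_n,\sigma^n,g_n$ for the initial values of $S,\sigma,G$. Then $S_n>0$, and by (13), for $1\le N\le n$,

$$E_{z_n}S(N)>S_n/2,\qquad E_{z_n}[\Phi(0)-\Phi(N)]\le K_1^NS_n/n. \tag{15}$$

After passing to a subsequence, one of three cases holds.

*Case 1: (c) holds and $|\sigma^n|\to\infty$.* Since $|\sigma|^2\le S\le2|\sigma|^2+C$, inequality (10) gives $E_{z_n}S(N)\le C\lambda^NS_n+C$. For a large fixed $N$ this contradicts (15).

*Case 2: (c) holds and $z_n\to z$ with nonzero spread.* On a coordinate line, $F$ has isolated critical points and hence countable level sets. So Theorem 3 applies with $q=F$ and all coordinates. By uniqueness of slice minimizers, locked pairs have $p=g$. In the limit process $E|\sigma(N)|^2\to0$, and thus $ES(N)\to0$. But (15) gives $ES(N)\ge S(z)/2>0$ for all $N\ge1$.

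*Case 3: (a) holds, or $F$ is slice-Morse and $\sigma^n\to0$.* Rescale each coordinate separately by $x=g_n+\sigma^n\odot u$, where $\odot$ is the coordinatewise product. A coordinate with $\sigma^n_d=0$ never moves, and there set $u_d=0$. The rescaled swarm is a standard swarm with initial data in $[-1,1]$ and objective

$$q_n(u)=\frac{F_n(g_n+\sigma^n\odot u)-F_n(g_n)}{S_n}=b^n\cdot u+h_n(a^n\odot u).$$

Here

$$a^n=\frac{\sigma^n}{\sqrt{S_n}},\qquad b^n_d=\frac{\sigma^n_d\,\partial_dF_n(g_n)}{S_n},$$

$$h_n(w)=\frac{F_n(g_n+\sqrt{S_n}\,w)-F_n(g_n)-\sqrt{S_n}\,\nabla F_n(g_n)\cdot w}{S_n}.$$

Note that $|a^n|^2+\sum_d|b^n_d|=1$. Along a subsequence, $a^n\to a$, $b^n\to b$, the rescaled initial states converge, and $h_n\to h$ locally uniformly. The last convergence is seen as follows.

- In case (a), $h_n\in\mathcal C_L$, and $h_n$ and $\nabla h_n$ vanish at $0$. The Arzelà–Ascoli theorem gives a strongly convex limit $h$.
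- In the slice-Morse case, $S_n\to0$ and one may assume $g_n\to\bar x$. Then $h(w)=\frac12w^{\mathsf T}\nabla^2F(\bar x)w$.

Put

$$q(u)=b\cdot u+h(a\odot u),\qquad A_0=\{d:a_d>0\},\qquad A=A_0\cup\{d:b_d\ne0\}.$$

In the slice-Morse case, each $d\in A_0$ satisfies $|\partial_dF(g_n)|\le\sqrt{S_n}/a^n_d\to0$. Consequently

$$\nabla^2_{JJ}F(\bar x)\text{ is invertible for every nonempty }J\subset A_0. \tag{16}$$

On a line in a direction $d\in A$, the function $q$ is therefore nonconstant affine, strictly convex or strictly concave. By (15), Theorem 3 applies to the rescaled swarms.

Suppose that $p\ne g$ in $\mathbb R^A$ are locked for $q$, and let $J=\{d:p_d\ne g_d\}$. If $d\in J\setminus A_0$, exchange the $d$th coordinates of $p$ and $g$. Both points stay in $R(p,g)$, and their values change by opposite nonzero amounts. This contradicts minimality, so $J\subset A_0$.

In case (a), the midpoint of $p$ and $g$ is then strictly better than both. In the slice-Morse case, (3) makes $R(p,g)$ a slice, so $\nabla_Jq(p)=\nabla_Jq(g)=0$. Subtracting these equations contradicts (16). Hence locked pairs have $p=g$.

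Let hats denote rescaled quantities. The Lipschitz bound on the gradient gives

$$\frac{S(N)}{S_n}\le|a^n\odot\hat\sigma(N)|^2+\sum_d|b^n_d|\,\hat\sigma_d(N)+L\,|a^n\odot\hat\sigma(N)|\,|a^n\odot\hat G(N)|.$$

For fixed $N$ these variables are uniformly bounded. The expectation of the right side therefore converges to the corresponding expectation for the limit process, which involves only coordinates in $A$. In those coordinates, Theorem 3 shows that $\hat G(N)$ is bounded uniformly in $N$ and that $E\hat\sigma_d(N)^2\to0$. So the limiting expectation is below $1/2$ for large $N$, contrary to (15). □

### 3.4. Convergence analysis of the global best

Square-summable steps do not by themselves give a limit. The second term of $S$ supplies what is missing.

**Theorem 5.** *Let $F\in\mathcal C_L$, or let $F$ be slice-Morse. On every path with $\sum_tS(t)<\infty$, all positions and attractors converge to one point.*

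**Proof.** Since $\sigma(t)\to0$, it suffices to show that the bounded sequence $G(t)$ converges. Among its cluster points choose $x$ for which $J=\{d:\partial_dF(x)=0\}$ has the fewest elements. Suppose that $G(t)\not\to x$.

Critical points on a slice are isolated. So there are $\delta>0$ and a closed ball $B$ centered at $x$ such that

- $|\partial_dF|\ge\delta$ on $B$ for $d\notin J$;
- $x$ is the only $y\in B$ with $y_d=x_d$ for $d\notin J$ and $\partial_dF(y)=0$ for $d\in J$;
- $G(t)\notin B$ infinitely often.

Choose $t_n\to\infty$ with $G(t_n)\to x$, and let $s_n$ be the first exit time from $B$ after $t_n$. The steps of $G$ tend to zero, so $G(s_n)$ has a cluster point $y\in\partial B$. For $d\notin J$, (5) gives

$$|G^d(s_n)-G^d(t_n)|\le\frac K\delta\sum_{t\ge t_n}S(t)\to0,$$

so $y_d=x_d$. The partial derivatives that vanish at $y$ have indices in $J$. By the choice of $x$, all those with indices in $J$ vanish. Hence $y=x$, a contradiction. □

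### 3.5. Convergence analysis of the standard particle swarm system

**Theorem 6.** *Let $0\le\omega<1$ and $c_1,c_2>0$.*

*(a) Let $F\in\mathcal C_L$ have minimizer $x^*$. The swarm converges in mean square from every state if and only if $\Theta>0$. In that case*

$$\sum_{t\ge0}E|\sigma(t)|^2\le C\big(|\sigma(0)|^2+|G(0)-x^*|^2\big), \tag{17}$$

*where $C$ depends only on $\omega,c_1,c_2,M,D,L$.*

*(b) Let $F$ be slice-Morse, $M\ge2$ and $c>2(1-\omega)$. The swarm converges in mean square from every state if and only if $\Theta>0$ and $F$ has a unique minimizer on every slice. In that case $\sum_tE|\sigma(t)|^2<\infty$.*

*When the conditions in (a) or (b) hold, convergence is also almost sure. Almost surely, each coordinate $d$ satisfies $\partial_dF(X_\infty)=0$ or $\sum_{t,i}|V_i^d(t)|<\infty$. If $G(0)$ is the global minimizer, then $E|\sigma(t)|^2$ decays geometrically.*

**Proof.** *Sufficiency.* Theorem 4(a) or (c) gives $\sum_tES(t)<\infty$, so the swarm converges almost surely by Theorem 5. The global best is uniformly bounded and $E|\sigma(t)|^2\to0$. Hence convergence holds in mean square too.

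Inequality (17) follows from (12) and the bounds

$$|\nabla F(G)|\le L|G-x^*|,\qquad F(P_i)-F(x^*)\le\tfrac L2|P_i-x^*|^2.$$

If $\partial_dF(X_\infty)\ne0$, summability of $S$ gives $\sum_t\sigma_d(t)<\infty$. This proves the assertion about coordinates.

If $G(0)$ is the global minimizer, then $G$ never moves, $S=|\sigma|^2$, and $\Phi(t)-\Phi(\infty)\le C|\sigma(t)|^2$. Applying (12) at time $t$ gives $\sum_{s\ge t}E|\sigma(s)|^2\le CE|\sigma(t)|^2$. These tail sums therefore shrink by a factor at most $1-1/C$ per step.

*Necessity.* Mean-square convergence of the positions implies $E|V_i(t)|^2\to0$.

Let $\Theta\le0$. Put all attractors at a global minimizer $x^*$, where they stay. Start particle 1 at $x^*+e_1$ with velocity $e_1$, the first unit vector. In its first coordinate, $(u_0,v_0)=(1,0)$ in the notation of Theorem 1. By (9), $EQ(u_t,v_t)\ge1$ for all $t$. On the other hand, $V_1^1(t+1)$ has conditional variance $\beta u_t^2$. Convergence would thus force $u_t\to0$ and $v_t\to0$ in mean square, a contradiction.

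Finally, let a slice have minimizers $p\ne g$. Start particle 1 at rest at $P_1=p$, and all others at rest at $P_i=G=g$. The swarm stays in the slice, so no attractor changes. Then

$$E\big[|V_1(t+1)|^2\mid\mathcal F_t\big]\ge\tfrac1{12}\big(c_1^2|p-X_1(t)|^2+c_2^2|g-X_1(t)|^2\big),$$

which is bounded away from zero. □

### 3.6. Convergence analysis with tied global minima

The last counterexample starts exactly at two minimizers. A randomly started swarm might still approach such a configuration, with different particles refining different global minima forever. The next theorem excludes this. It applies to (7) for large $\kappa$, and to every coercive Morse function when $D=1$.

**Theorem 7.** *Let $\Theta>0$ and $c>2(1-\omega)$. Let $F$ be slice-Morse with a unique minimizer on every proper slice; it may have several global minimizers. Suppose the initial positions and velocities are bounded, the positions have a joint density given the velocities, and $P_i(0)=X_i(0)$. Then the swarm converges almost surely and in mean square.*

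**Proof.** Normalize $\min F=0$, and let $\mathcal X$ be the finite set of global minimizers. By the hypothesis on proper slices, distinct points of $\mathcal X$ differ in every coordinate. Also, $(p,g)$ is locked exactly when $p=g$ or $p,g\in\mathcal X$. This is a closed condition.

Almost surely no position ever lies in $\mathcal X$. To see this, fix the initial velocities, the random numbers, and one of the finitely many patterns of attractor choices up to time $t$. Then $X_i^1(t)$ is an affine function of the $X_j^1(0)$. Its coefficients sum to one, because (4) commutes with translations. It therefore takes any given value only on a null set.

Let $\mathcal A$ be the event that the swarm converges or that some personal best enters $\mathcal X$. It suffices to prove $\Pr(\mathcal A)=1$. Mean-square convergence then follows from boundedness of the attractors and the remark after (10).

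*Step 1: states from which failure is nearly certain.* Define

$$H(z)=\Pr\nolimits_z(\mathcal A)+E_z[\Phi(0)-\Phi(\infty)].$$

A personal best in $\mathcal X$ never moves, so $\mathcal A$ is invariant under time shifts. Hence

$$H(Z(t))=\Phi(t)+E[1_{\mathcal A}-\Phi(\infty)\mid\mathcal F_t].$$

This is a nonnegative supermartingale, and it tends to $1_{\mathcal A}$ almost surely.

Fix a sublevel set $\mathcal K$ containing all possible initial positions. Let $\mathcal B$ be the closed set of limits of sequences of states $z_n$ with attractors in $\mathcal K$ and $H(z_n)\to0$. Suppose that $\Pr(\mathcal A)<1$. By (10) and Fatou's lemma, $Z(t)$ almost surely has a cluster point, so $\mathcal B\ne\emptyset$.

Optional stopping gives the following principle.

(P) *Suppose $H(z_n)\to0$ and, with probability bounded away from zero, the chain from $z_n$ is in a set $U_n$ at a stopping time. Then there are $z_n'\in U_n$ with $H(z_n')\to0$.*

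*Step 2: settled states.* Call a state *settled* if all pairs $(P_i,G)$ are locked and every particle with $P_i=G$ is at rest at $G$. The claim is that each $z\in\mathcal B$ gives rise to a settled state in $\mathcal B$, with the same attractors if $z$ has no exceptional particle.

Apply Theorem 3 with $F_n=F$ to a sequence defining $z$. By (P), applied to open balls, the support of the limit process at each time lies in $\mathcal B$. Choose $((p_i),g)$ in the support of the law of its limiting attractors. The pairs $(p_i,g)$ are locked, and they are the attractors of $z$ if no particle is exceptional.

Let $\varepsilon>0$. For large $s$, the event $U$ that the attractors at time $s$ are within $\varepsilon$ of these points has positive probability. By Theorem 3(i), they then remain within $2\varepsilon$. So (8) gives, for large $t$,

$$E[W_i(t)\mid U]\le C(|p_i-g|+\varepsilon)^2.$$

By Markov's inequality, $\mathcal B$ contains a state with attractors within $2\varepsilon$ of $((p_i),g)$ and with $W_i\le2MC(|p_i-g|+\varepsilon)^2$ for all $i$. Letting $\varepsilon\to0$ along a subsequence proves the claim.

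*Step 3: a largest cluster.* Choose a settled $z\in\mathcal B$ that maximizes the number $m$ of particles with $P_i=G=:g$. Call these particles *inner* and the others *outer*. Take $z_n\to z$ with $H(z_n)\to0$.

If $m=M$, then $S(z_n)\to0$, and Theorem 4(b) gives $E_{z_n}\sum_{t\le T}S(t)\to0$. With probability tending to one, $T=\infty$ and $\sum_tS(t)<\infty$. By Theorem 5, $\Pr_{z_n}(\mathcal A)\to1$, which is impossible.

Thus $m<M$. It follows that $g\in\mathcal X$, that the outer personal bests $p_i$ of $z$ lie in $\mathcal X\setminus\{g\}$, and that $\Phi(z_n)\to0$.

For large $n$, the global best of $z_n$ belongs to an inner particle. Run the inner particles alone as an *auxiliary swarm*, with the same random numbers. Theorem 4(b), for $m$ particles, shows that the supremum over time of its spread tends to zero in probability. Its global best stays in $\{F\le\Phi(z_n)\}$, a set shrinking to $\mathcal X$. By (5), it cannot jump between the pieces of this set while the spread is small. So there are $\varepsilon_n\to0$ such that the first time $T'$ at which the auxiliary swarm has $|\sigma|+|G-g|>\varepsilon_n$ satisfies

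$$\Pr\nolimits_{z_n}(T'<\infty)\to0. \tag{18}$$

*Step 4: the waiting time.* Let $\theta_n$ be the largest value of $F(P_i)$ among the outer particles of $z_n$. Along a subsequence it is attained by a fixed particle $k$. For large $n$, $\theta_n>0$ because $H(z_n)<1$.

The set $\Lambda_n=\{F<\theta_n\}$ has volume $\nu_n\to0$. All minimizers are nondegenerate, so its part $\Lambda_n'$ near $g$ has volume at least $\gamma\nu_n$, for a fixed $\gamma>0$.

Let $\tau\ge1$ be the first time an outer particle lands in $\Lambda_n$. Before $\tau$, no outer personal best changes and the global best is that of the auxiliary swarm. The inner particles agree with the auxiliary ones up to and including time $\tau$.

Each outer $p_i$ differs from $g$ in every coordinate. So by (6) there is a constant $C_0$ such that

$$\Pr(\tau=t+1\mid\mathcal F_t)\le C_0\nu_n \tag{19}$$

whenever $t<\tau$ and $G(t)$ is in a fixed small neighborhood of $g$. By (10), choose $R_0$ with $\Pr_{z_n}(|\sigma(t)|>R_0)\le1/8$ for all $n$ and $t$. Put

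$$B_t=\{t<\tau,\ t<T',\ |\sigma(t)|\le R_0\}.$$

By (18) and (19), for large $n$,

$$\Pr\nolimits_{z_n}(B_t)\ge\tfrac12\qquad\text{for }0\le t\le\frac1{4C_0\nu_n}. \tag{20}$$

*Step 5: one more particle joins the cluster.* Choose $0<\eta\le c_1$ with $g+\omega\eta(p_k-g)\notin\mathcal X\setminus\{g\}$, and put $y=g-\eta(p_k-g)$. A particle at rest at $y$, with attractors $p_k$ and $g$, moves in coordinate $d$ to

$$g_d+(p_{k,d}-g_d)\big(-\eta+c_1(1+\eta)r_1+c_2\eta r_2\big).$$

The density of this variable is positive at $g_d$. It is a convolution of two nondegenerate uniform densities, so it is jointly continuous in its argument and the data. Hence there is $\delta>0$ with two properties.

- From within $\delta$ of $(y,0)$, with attractors within $\delta$ of $(p_k,g)$, the next position has density at least $\delta$ on the $\delta$-ball about $g$.
- If $|x-y|\le\delta$, then $g+\omega(g-x)\notin\mathcal X\setminus\{g\}$.

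Apply the steering property to a finite cover of $\{|x-g|\le R_0+1,\ |v|\le R_0\}$. This yields $N$ and $\gamma'>0$, independent of $n$, with the following property. From each point of this set, some set of controls of probability at least $\gamma'$ leads in exactly $N$ steps to within $\delta$ of $(y,0)$, provided the attractors stay close enough to $(p_k,g)$.

On $B_t$, (5) shows that the auxiliary swarm has $|\sigma|+|G-g|=O(\varepsilon_n)$ during the next $N+1$ steps. So the steering estimate and (19) both apply there until $\tau$. Given $B_t$, with probability at least $\gamma'-NC_0\nu_n\ge\gamma'/2$, one has $\tau>t+N$ and particle $k$ is within $\delta$ of $(y,0)$ at time $t+N$.

The particles then move conditionally independently. With probability at least $\delta\gamma\nu_n/2$, particle $k$ lands in $\Lambda_n'$ and no other outer particle lands in $\Lambda_n$. This outcome forces $\tau=t+N+1$, so the outcomes for different $t$ are disjoint. By (20), their union has probability at least $\delta\gamma\gamma'/(32C_0)$.

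On this union, $Z(\tau)$ has spread at most $K^{N+1}R_0$. The inner particles are within $o(1)$ of rest at $g$. Their personal bests, the point $X_k=P_k$ and the global best are within $o(1)$ of $g$. The other personal bests are unchanged.

By (P) and compactness, $\mathcal B$ contains a state with $m+1$ personal bests equal to $G=g$. In it, the inner particles are at rest, and $V_k=g-x$ for some $x$ with $|x-y|\le\delta$. By the choice of $\delta$, no particle is exceptional. Step 2 now gives a settled state in $\mathcal B$ with $m+1$ inner particles, contradicting the choice of $m$. Hence $\Pr(\mathcal A)=1$. □

## 4. Parameter selection guidelines

For smooth strongly convex objectives, (1) is the only requirement. For the multimodal objectives of Theorems 6(b) and 7, conditions (1) and (3) together suffice.

Both regions contain every tuple with $c_1>0$ that satisfies (2). Indeed, if $c\le2(1-\omega)$ then $c(1-\omega^2)\ge c^2(1+\omega)/2$, and so

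$$\Theta\ge c^2(1+\omega)\big(\tfrac12-\tfrac14-\tfrac1{12}\big)\ge c_2^2(1+\omega)/6.$$

When $c_1=c_2$, condition (1) becomes

$$c<\frac{24(1-\omega^2)}{7-5\omega},$$

while (2) also demands $c>6(1-\omega^2)/(2-\omega)$. The table gives the resulting ranges of $c=c_1+c_2$, rounded to two decimals.

| $\omega$ | Condition (2) | Theorems 6(b) and 7 | Theorem 6(a) |
|---|---|---|---|
| 0.4 | (3.15, 4.03) | (1.20, 4.03) | (0, 4.03) |
| 0.6 | (2.74, 3.84) | (0.80, 3.84) | (0, 3.84) |
| 0.729 | (2.21, 3.35) | (0.54, 3.35) | (0, 3.35) |
| 0.9 | (1.04, 1.82) | (0.20, 1.82) | (0, 1.82) |

The common choice $\omega=0.729$, $c_1=c_2=1.49$ is covered. Under the conditions of Theorem 6, the expected number of iterations with $|\sigma(t)|>\varepsilon$ is $O(\varepsilon^{-2})$. A rule that stops the run once the spread is at most $\varepsilon$ therefore has finite expected running time.

## 5. Conclusions

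Convergence of the standard swarm to a single point has been established without freezing or modelling its best positions. The variance condition of [2] is exact for smooth strongly convex objectives. For slice-Morse objectives under (3), with at least two particles, the only further obstruction to convergence from every state is a slice with two minimizers. If the whole space is the only such slice, random initialization removes that obstruction.

Some limits should be stated. The point $X_\infty$ need not be a minimizer [4]. The constants come from compactness and are not explicit. Necessity is shown by particular initial states, not for every random initialization. The case $c_1=0$, objectives with degenerate critical points on slices, and ties on proper slices under random initialization are not treated.
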